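# A Faster FPTAS for Single-Item Stochastic Inventory Control with Convex Costs: Linear in the Horizon up to Logarithms of the Numerical Range

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study single-item inventory control over $T$ periods with backlogging, zero lead time, convex nonnegative integer costs, and independent demands given as explicit lists of total length $N$. For lists of length $n$, the approximation scheme of Halman, Klabjan, Mostagir, Orlin and Simchi-Levi and its successors take time $nT^2/\epsilon$, up to logarithms of the numbers involved. We give a deterministic algorithm that approximates the optimal cost within a factor $1+\epsilon$ in time $N\epsilon^{-2}L^{O(1)}$. Here $L$ is logarithmic in $T$, in $1/\epsilon$, in the numerical data (including a bound on the total order), and in the reciprocal of the optimal cost. The last quantity can be omitted if some demand is random and both holding and backlogging are costly in that period. The algorithm also yields a policy with the same guarantee, which draws one random number at the start. The linear dependence on $N$ is optimal.

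## 1 Introduction

In single-item stochastic inventory control, a planner chooses an order in each of $T$ periods so as to minimize the expected sum of procurement, holding and backlogging costs. We consider the model of Halman, Klabjan, Mostagir, Orlin and Simchi-Levi [HKM+09]. Costs are convex, orders arrive at once, and demands are independent with explicitly listed distributions. These authors showed that the problem is #P-hard and gave a fully polynomial time approximation scheme (FPTAS).

Their scheme approximates each of the $T$ value functions within a factor $1+\epsilon/(2T)$. If a demand takes at most $n^*$ values, its running time is $n^*T^2/\epsilon$ times logarithms of the numbers involved [HKM+09, Theorem 6.7]. One of these is the logarithm of the product of all probability denominators, which itself grows linearly in $T$.

We show that the accuracy $\epsilon$ need not be divided among the periods. Let $N\le n^*T$ be the total number of listed demand values, and let $z^*$ be the optimal cost. Under the assumptions of Section 3, we compute a $(1+\epsilon)$-approximation of $z^*$ deterministically in time

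$$N\epsilon^{-2}L^{O(1)},$$

where $L$ is logarithmic in $T$, $1/\epsilon$, the numerical data and $1/z^*$. When $\epsilon$ is fixed and $L$ is polylogarithmic, this is nearly linear in $N$, and no algorithm can be sublinear. For very small $\epsilon$ we add a short argument based on classical chord approximation. Up to powers of $L$, the two together approximate $z^*$ in time

$$N\min\{\epsilon^{-2},\sqrt{T/\epsilon}\}\le NT^{1/3}/\epsilon .$$

The result has two limitations. First, if $z^*$ is exponentially small in $T$, then $L$ is of order $T$, and we claim no improvement. This does not happen if some period has random demand and positive holding and backlogging costs. It also does not matter if a small additive error is allowed. Second, the policy we produce is randomized, through a single number used to round fractional orders.

The algorithm stores each value function as a maximum of lines whose slopes lie in one fixed geometric grid. The relative spacing of the grid is about $(\epsilon/L)^2$. Rounding to this grid in every period would accumulate error, and three ideas prevent that.

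1. A correction term accounts for demands that are too small for the grid to register.
2. In the analysis, value functions are smoothed by averaging over rescalings of the costs. Smoothing respects the Bellman inequality, so we pay for it only once.
3. A concave potential function absorbs the remaining error of each period. That error is proportional to how much the slope and height of the value function change along the trajectory.

Sections 2 and 3 give the notation and the model, and Section 4 proves the lower bound. Section 5 develops smoothing and slope grids. Section 6 contains the algorithm and its analysis, and Section 7 gives extensions.

### Literature review

The method of [HKM+09] was extended to general one-dimensional dynamic programs in [HKL+14] and to vector actions in [HN19]. Halman, Nannicini and Orlin [HNO15] gave a faster scheme for the convex case, which selects breakpoints by the growth of the slope. To our knowledge theirs is the best published bound for our problem, and it retains the factor $T^2/\epsilon$.

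The balancing policies of [LPRS07] allow correlated demands but guarantee a factor of 2. Leclère [Lec26] bounds the number of iterations of stochastic dual dynamic programming linearly in $T$, for additive error $T\epsilon$, where each iteration traverses the horizon. Faster schemes have recently been found for the related problem of counting knapsack solutions [JPS26, CMMZ26], which involves no decisions.

Several of our tools have precedents. Dynamic programming with conjugate functions appears in [KM20, SNSW20]. Our smoothing is a version of Krylov's method of shaking the coefficients [Kry00]. Applying that method to both the equation and the numerical scheme is an idea of Krylov and of Barles and Jakobsen [BJ02]. The correction term resembles monotone quadratures for jump processes [BJK10]. Bounding the total fluctuation of a martingale by a concave function is Burkholder's method [Bur84]. The contribution here is a scheme and a potential that together give a relative error bound for arbitrary convex costs and discrete demands, with no accumulation over the horizon.

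## 2 Notation

A *convex function* is convex and continuous on a compact interval, its domain, and equals $+\infty$ elsewhere. Its conjugate is $F^*(q)=\max_x(qx-F(x))$, which is finite and Lipschitz. We call $x\mapsto qx-F^*(q)$ the *line of slope $q$* of $F$. Note that $F^*(0)=-\min F$. The infimal convolution $(F\square G)(x)=\min_y\{F(y)+G(x-y)\}$ satisfies $(F\square G)^*=F^*+G^*$.

We write $a\lesssim b$ or $a=O(b)$ for a bound with an absolute constant, and $a\asymp b$ if both $a\lesssim b$ and $b\lesssim a$. We put $a_+=\max\{a,0\}$. The expectation of $X$ over an event $\mathcal A$ is $E[X;\mathcal A]$. Divided differences are written $G[s_0,\dots,s_k]$. The logarithm $\log$ has base two.

## 3 Problem statement

The initial inventory is $I_1=0$. In period $t=1,\dots,T$ the planner observes $I_t$ and orders $x_t\in\mathbb Z_+$. A demand $D_t$ then occurs, and $I_{t+1}=I_t+x_t-D_t$. The optimal cost is

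$$z^*=\min E\sum_{t=1}^T\big(c_t(x_t)+h_t(I_{t+1})\big).$$

**Assumption 3.1.** *The demands are independent. Each $D_t$ is given as a list of $n_t$ nonnegative integers, the largest being $d_t$, with positive integer weights of sum $Q_t$. Probabilities are proportional to the weights.*

Put $N=\sum_t n_t$, $D^*=\sum_t d_t$ and $Q^*=\max_tQ_t$.

**Assumption 3.2.** *The function $c_t:\mathbb Z_+\to\mathbb Z_+$ is convex and nondecreasing, and $h_t:\mathbb Z\to\mathbb Z_+$ is convex. Both are given by polynomial time oracles.*

**Assumption 3.3.** *We are given an integer $U\ge\max\{1,D^*\}$ such that some optimal policy never orders more than $U$ units in total.*

The analysis of [HKM+09, Section 6.1] uses the bound $D^*$ here. That bound is valid whenever every $h_t$ is nondecreasing on $\mathbb Z_+$, since one can then stop ordering when the total reaches $D^*$. We count an oracle call as one step.

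Extend $c_t$ and $h_t$ linearly between integers. Let $a_1=U$, $a_{t+1}=a_t+d_t+1$ and $J_t=[-a_t,a_t]$. Define

$$A=1+\sum_t\Big(c_t(2a_t)+\max_{J_{t+1}}h_t\Big).$$

By Assumption 3.2, $\log A$ is polynomial in the input size.

## 4 Hardness result

**Theorem 4.1.** *Any algorithm that approximates $z^*$ within a factor of 3, with probability at least $2/3$, reads $\Omega(N)$ entries of the input in the worst case. This holds even if $c_t=0$, $h_t(x)=|x|$, and all numbers are polynomial in $N$.*

*Proof.* Let each demand take the values $0,\dots,n-1$, where $n\ge2$. Give weight $m=10Tn^2$ to the value 0 and weight 1 to the others. Ordering up to level zero costs at most $Tn^2/m=1/10$.

Now change a single unit weight to $m$. In that period two demand values have probability at least $1/3$ each, so $z^*\ge1/3$. The algorithm therefore computes the disjunction of $T(n-1)$ bits, which requires $\Omega(Tn)$ queries. ∎

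## 5 Smoothing and slope grids

Fix a relative tolerance $\epsilon\in(0,1]$ and an additive tolerance $\rho\in(0,1]$. Put

$$L=\log\frac{2TUAQ^*}{\epsilon\rho}.$$

Let $B$ be the least power of two with $B\ge C_0TUAQ^*/(\epsilon\rho)$, and set

$$\delta=1/B,\qquad \eta=1/\lceil C_1\epsilon^{-1}\log B\rceil,\qquad r=1+\eta^2,\qquad \alpha=C_2\eta .$$

A further constant $C_3$ appears in Definition 5.5. The integers $C_3,C_2,C_1,C_0$ are chosen in this order, each sufficiently large. Implied constants do not depend on $C_0,C_1,C_2$. All domains below lie in $[-B/4,B/4]$.

Let $\Xi$ have density $k(s)=1/(\pi\cosh s)$, which satisfies $|k'|\le k$ and $|k''|\le k$. Put $\Theta=B^{3\eta}e^{\eta\Xi}$ and $\bar\theta=E\Theta=B^{3\eta}/\cos(\pi\eta/2)$. Since $k(s)\le(2/\pi)e^{-|s|}$, we have

$$\Pr[\Theta<r]\le B^{-3},\qquad 1\le\bar\theta\le B^{4\eta}\le2. \tag{1}$$

The *smoothing* $\mathsf SF$ of a convex function $F$ is defined by

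$$(\mathsf SF)^*(q)=E\big[\Theta F^*(q/\Theta)\big].$$

It is used only in the analysis and in the policy. We write $\mathsf D_tF(y)=EF(y-D_t)$.

**Lemma 5.1.**

1. *$\mathsf S$ preserves order, $\mathsf S(F+a)=\mathsf SF+\bar\theta a$ for constants $a$, and $\min\mathsf SF=\bar\theta\min F$.*
2. *$\mathsf S(F\square G)=\mathsf SF\square\mathsf SG$, $\ \mathsf S(F+G)\ge\mathsf SF+\mathsf SG$, and $\mathsf S\mathsf D_tF\ge\mathsf D_t\mathsf SF$.*
3. *If $0\le F\le B$ on its domain, then $F-\delta\le\mathsf SF\le\bar\theta F$. In particular, the domains agree.*

*Proof.* Part 1 and the identity in part 2 follow from the definition. So does the fact that $\mathsf S$ commutes with translations and with positive multiples.

The inequality $(F+G)^*(q_1+q_2)\le F^*(q_1)+G^*(q_2)$ gives
$$(\mathsf S(F+G))^*(q_1+q_2)\le(\mathsf SF)^*(q_1)+(\mathsf SG)^*(q_2).$$
Subtract both sides from $(q_1+q_2)x$ and maximize over $q_1,q_2$. This proves the inequality for sums, and hence the one for $\mathsf D_t$.

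For part 3, write $(\mathsf SF)^*(q)=E\max_x(qx-\Theta F(x))$. This lies between $(\bar\theta F)^*(q)$ and $F^*(q)+B\Pr[\Theta<1]$. ∎

For $g=(\mathsf SF)^*$ and $q\ne0$, define

$$K(q)=q^2g''(q),\qquad W(q)=qg'(q)-g(q)+g(0),$$

and put $K(0)=W(0)=0$. Thus $W(q)\ge0$ is the amount by which $\mathsf SF$ exceeds its minimum at the point where its slope is $q$.

**Lemma 5.2.** *The function $g$ is smooth away from 0. For $q\ne0$, put $G(s)=g(q(1+s))$.*

1. *If $|s|\le2\eta$, then $G''(s)\asymp K(q(1+s))\asymp K(q)$ and $|G''''(s)|\lesssim K(q)/\eta^2$.*
2. *If $s\ge-1$, then $s\,\big(W(q(1+s))-W(q)\big)\gtrsim K(q)\min\{s^2,\eta|s|\}$.*
3. *We have $\eta K(q)\lesssim W(q)$. If $|s|\le\eta$, then $W(q)\lesssim W(q(1+s))$.*

*Proof.* By symmetry let $q>0$. Let $m$ be the second derivative of $F^*$ on $(0,\infty)$, which is a finite measure. Then
$$g'(q)=(F^*)'(0+)+\int\Pr[\Theta\le q/p]\,m(dp).$$
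Consequently $\sigma(v)=e^vg''(e^v)$ is a nonnegative mixture of translates of the density of $\ln\Theta$. It satisfies $|\sigma'|\le\sigma/\eta$ and $|\sigma''|\le\sigma/\eta^2$. Since $g''(x)=\sigma(\ln x)/x$, part 1 follows.

The derivative of $W(q(1+s))$ in $s$ is $(1+s)G''(s)$. It is nonnegative for $s>-1$, and it is of order $K(q)$ for $|s|\le\eta$. This proves part 2.

Taking $s=-1$ gives $\eta K(q)\lesssim W(q)$. For $|s|\le\eta$ we then obtain $W(q)\le W(q(1+s))+O(\eta)K(q(1+s))\lesssim W(q(1+s))$. ∎

**Definition 5.3.** *The* slope grid *is $\Lambda=\{0\}\cup\{\pm r^j:j\in\mathbb Z\}$. A* grid function *is a convex function with finitely many linear pieces, all with slopes in $\Lambda$.*

The conjugate of a grid function is linear between consecutive grid points. For $p\in\Lambda\setminus\{0\}$, let $\chi_p$ equal 1 at $p$, vanish at the other grid points, and be linear in between. Given $q\ne0$, define weights

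$$b_p=E[\Theta\chi_p(q/\Theta)].$$

If a Lipschitz function $\varphi$ is linear between grid points, then $\sum_pb_p\varphi(p)=E[\Theta\varphi(q/\Theta)]$. In particular, $\sum_pb_p=\bar\theta$ and $\sum_pb_pp=q$.

**Lemma 5.4.** *Let $F$ be a grid function, $f=F^*$ and $g=(\mathsf SF)^*$. Then $\sum_pb_pf(up)=g(uq)$ for $u\in\Lambda$. For every real $u\ne0$,*
$$\sum_pb_pf(up)\le g(uq)+O(\eta^2)K(uq)\min\{\eta^2,|1-1/u|\}. \tag{2}$$
*Moreover, if $h$ is convex with $0\le h\le B$ on its domain, then for every real $z$,*
$$\sum_pb_ph^*(zp/q)\le h^*(z)+\delta. \tag{3}$$

*Proof.* For $u\in\Lambda$, the function $f(u\,\cdot)$ is linear between grid points. This gives the identity.

The left side of (2) is also linear in $u$ between grid points, so it interpolates $u\mapsto g(uq)$. The grid cell containing $u$ has length at most $\eta^2|u|$. Because $1\in\Lambda$, one end of this cell is within $|u-1|$ of $u$. On the cell, the second derivative of $g(\cdot\,q)$ is $O(K(uq)/u^2)$ by Lemma 5.2. The usual bound for linear interpolation gives (2).

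For (3), the numbers $\pi_p=b_pp/q$ form a probability distribution, and
$$b_ph^*(zp/q)=\pi_p\max_x\big(zx-(q/p)h(x)\big)\le\pi_p\big(h^*(z)+B\,\mathbf 1_{|p|>|q|}\big).$$
Write $\pi_p=E[\chi_p(q/\Theta)\,p\Theta/q]$. The integrands sum to one, and those with $|p|>|q|$ vanish unless $\Theta<r$. Now apply (1). ∎

We next define finite difference formulas for the cost of changing a slope from $q$ to $q(1+\zeta)$.

**Definition 5.5.** *A* move *is a pair $(\zeta,\nu)$, where $\nu$ is a nonnegative measure of one of the following three kinds.*

- *The* null *move has $\zeta=0$ and $\nu=0$.*
- *A* short *move has $0<|\zeta|\le\eta$ and a parameter $\beta\in\{2^j:j\in\mathbb Z\}$ with $\eta^3\le\beta(1+\beta)\zeta^2\le4\eta^3$. The measure has mass $\frac{1+C_3\eta}{(1+\beta)(1+2\beta)}$ at $(1+\beta)\zeta$ and mass $\frac{1+C_3\eta}{\beta(1+2\beta)}$ at $-\beta\zeta$.*
- *A* long *move has $\eta<|\zeta|\le B^3$. The measure has mass $1$ at $\zeta$ and mass $|\zeta|/\eta^2$ at $-\eta^2\operatorname{sgn}\zeta$.*

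*We write $|\nu|$ for the total mass, and $\nu[G]=\int(G(s)-G(0))\,\nu(ds)$.*

Every $\zeta$ with $|\zeta|\le B^3$ has a move, since doubling $\beta$ multiplies $\beta(1+\beta)$ by at most 4. Every $\nu$ has first moment zero, so $\nu[G]\ge0$ for convex $G$. All atoms lie in $[-2\eta,2\eta]$, except the atom at $\zeta$ of a long move. A short move has total mass $(1+C_3\eta)/(\beta(1+\beta))$. Hence every move satisfies

$$|\nu|\asymp\eta^{-3}\min\{\zeta^2,\eta|\zeta|\}. \tag{4}$$

**Lemma 5.6.** *Let $G$ be as in Lemma 5.2, and put $\psi(\zeta)=G(\zeta)-G(0)-\zeta G'(0)$. Every move satisfies*
$$0\le\nu[G]-\psi(\zeta)\lesssim\eta^4K(q)|\nu|.$$

*Proof.* For a long move, the difference equals $|\zeta|\eta^{-2}\psi(-\eta^2\operatorname{sgn}\zeta)$. Lemma 5.2 gives the claim.

For a short move, put $b=\beta\zeta$. Then $\nu[G]=(1+C_3\eta)\zeta^2G[-b,0,\zeta+b]$ and $\psi(\zeta)=\zeta^2G[0,0,\zeta]$. Both divided differences are of order $K(q)$. The recurrence for divided differences gives
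$$G[-b,0,\zeta+b]-G[0,0,\zeta]=b(\zeta+b)\,G[-b,0,0,\zeta,\zeta+b].$$
The right side has absolute value $O(\eta^3)\cdot O(K(q)/\eta^2)=O(\eta K(q))$. For $C_3$ large, $\nu[G]-\psi(\zeta)$ is therefore nonnegative and $O(\eta K(q)\zeta^2)$. Now use (4). ∎

## 6 An FPTAS

### 6.1 Preliminaries

It is convenient to allow real orders, charged according to the piecewise linear costs. A standard threshold rounding removes them.

**Proposition 6.1.** *A policy with real orders can be converted into a policy with integer orders and the same expected cost. The new policy uses one uniform random number $\upsilon\in[0,1)$.*

*Proof.* Simulate the given policy, and let $S_t$ be its cumulative order. Order $\lfloor S_t+\upsilon\rfloor-\lfloor S_{t-1}+\upsilon\rfloor$ in period $t$. Fix the demands. Each actual order and inventory level is one of the integers adjacent to the simulated one, and has the simulated one as its mean. The costs are linear between integers. ∎

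From now on $h_t$ is restricted to $J_{t+1}$. Put $c_t^-(x)=c_t(-x)$ on $[-2a_t,0]$. Both functions are $A$-Lipschitz. Let $V_{T+1}=0$ on $J_{T+1}$, and define

$$R_t=V_{t+1}+h_t,\qquad Y_t=(\mathsf D_tR_t)|_{J_t},\qquad V_t=Y_t\square c_t^- . \tag{5}$$

These functions take values in $[0,A]$ on their domains. The domain of $V_t$ contains $J_t$, that of $R_t$ is $J_{t+1}$, and that of $\mathsf D_tR_t$ contains $[-a_t-1,a_t+1]$. Assumption 3.3 and Proposition 6.1 give $V_1(0)=z^*$.

### 6.2 Algorithm

The procedure $\operatorname{Env}(\iota,J,b)$ takes a function $\iota$ on $\Lambda$, an interval $J$ and a slope bound $b$. It retains the slope 0 and all $p\in\Lambda$ with $B^{-5}\le|p|\le b$. For each retained slope it computes a rational number $\tilde\iota(p)\in[\iota(p),\iota(p)+\delta]$. It returns the grid function

$$x\mapsto\max\Big\{0,\ \max_{p\text{ retained}}\big(px-\tilde\iota(p)\big)\Big\},\qquad x\in J.$$

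The demand step needs a correction. Given the current approximation $\hat R_t$, let $f=\hat R_t^*$ and $f_p(s)=f(p(1+s))$. For $p\in\Lambda\setminus\{0\}$ define

$$\Gamma(p)=\min_{|w|\le B,\ 0\le\tau\le B}\Big\{\tau+E\sup_{(\zeta,\nu)}\big(\zeta p(w-D_t)-\nu[f_p]-\tau|\nu|\big)\Big\}, \tag{6}$$

where the supremum is over all moves. The multiplier $w$ corresponds to the constraint $E\zeta=0$, and $\tau$ to the constraint $E|\nu|\le1$. Put

$$\iota_t(p)=\min\big\{(\mathsf D_t\hat R_t)^*(p),\ f(p)+pED_t-\Gamma(p)\big\},\qquad \iota_t(0)=(\mathsf D_t\hat R_t)^*(0). \tag{7}$$

The first term in the minimum gives the ordinary line of slope $p$. The second raises this line when the demand is too small to reach the neighboring pieces of $\hat R_t$.

> **Algorithm 1.**
>
> 1. Let $\hat V_{T+1}:=0$ on $J_{T+1}$.
> 2. For $t:=T$ down to $1$:
>    - $\hat R_t:=\operatorname{Env}\big((\hat V_{t+1}+h_t)^*,\,J_{t+1},\,4B\big)$;
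>    - $\hat Y_t:=\operatorname{Env}(\iota_t,\,J_t,\,B)$;
>    - $\hat c_t:=\operatorname{Env}\big((c_t^-)^*,\,[-2a_t,0],\,B\big)$;
>    - $\hat V_t:=\hat Y_t\square\hat c_t$.
> 3. Evaluate $\hat V_1(0)$ within $\delta$, and return $\hat z:=(1+\epsilon/4)\hat V_1(0)+\rho/2$.

All computed functions are nonnegative grid functions. We denote their smoothings by $\bar R_t,\bar Y_t,\bar c_t,\bar V_t$.

### 6.3 Analysis

We first bound the computed functions from above. We then construct a policy whose cost is close to the computed value.

**Lemma 6.2.** *For every $t$, we have $\hat V_t\le\mathsf SV_t+2(T+1-t)\delta$. All computed functions are at most $3A$ on their domains. Moreover, $py-\iota_t(p)\le3A$ for all $p\in\Lambda$ and $|y|\le a_t+1$.*

*Proof.* We use backward induction. Put $\gamma=(2(T-t)+1)\delta$. By Lemma 5.1,
$$\hat R_t\le\hat V_{t+1}+h_t\le\tilde R:=\mathsf SR_t+\gamma,$$
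and $\tilde R\le3A$ on $J_{t+1}$. We claim that
$$py-\iota_t(p)\le\mathsf D_t\tilde R(y)\qquad\text{for }p\in\Lambda,\ |y|\le a_t+1. \tag{8}$$

For the first term in (7), and for $p=0$, this follows from $\hat R_t\le\tilde R$. For the second term, let $g=\tilde R^*\le f$ and $G(s)=g(p(1+s))$. In (6) choose
$$\tau=f(p)-g(p)\in[0,3A],\qquad w=y-g'(p).$$
Then $\nu[f_p]+\tau|\nu|\ge\nu[G]$. Since $\tilde R$ is a smoothing, Lemma 5.6 gives $\nu[G]\ge\psi(\zeta)$. The expression inside the supremum is therefore at most
$$\zeta p(y-D_t)-g(p(1+\zeta))+g(p)\le\tilde R(y-D_t)-p(y-D_t)+g(p).$$
Thus $\Gamma(p)\le f(p)+pED_t-py+\mathsf D_t\tilde R(y)$, which proves (8).

By (8) and Lemma 5.1, $\hat Y_t\le\mathsf SY_t+\gamma$. Also $\hat c_t\le c_t^-\le\mathsf Sc_t^-+\delta$. Taking the infimal convolution completes the induction. ∎

**Lemma 6.3.** *In each call of $\operatorname{Env}$, the output $\hat F$ satisfies $\hat F^*(p)\le\iota(p)+O(\delta)$ for every $p\in\Lambda$, whether retained or not. Furthermore,*
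$$\bar c_t\ge c_t^-/r-O(\delta),\qquad \min\bar R_t\ge\min(\bar V_{t+1}+h_t)-O(\delta),\qquad \min\bar Y_t\ge\min\mathsf D_t\bar R_t-O(\delta). \tag{9}$$

*Proof.* The first claim is clear for retained slopes.

Suppose $0<|p|<B^{-5}$. It suffices to show that $\iota(p)\ge\iota(0)-O(\delta)$, since the line of slope zero is retained. Conjugates are $B$-Lipschitz, so only the second term of (7) needs attention. For that term, taking $w=\tau=0$ gives $\Gamma(p)\le|p|B^3d_t\le\delta$. Also $f(0)\ge\iota_t(0)$.

Suppose $|p|$ exceeds the slope bound. For $\hat Y_t$, Lemma 6.2 gives $py-\iota_t(p)\le3A-|p|<0$ on $J_t$. In the other two calls, the input functions $c_t^-$ and $\hat V_{t+1}+h_t$ have Lipschitz constants at most $A$ and $2B$, respectively. These are smaller than the largest retained slope. On the domain, a steeper line then lies below the steepest retained line of the same sign. This proves the first claim.

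Let $s$ be a subgradient of $c_t^-$ at $x$. Multiply the corresponding line by a factor in $[1/r,1]$ that puts its slope in $\Lambda$. The result still lies below $c_t^-$, because $c_t^-\ge0$. Hence $\hat c_t\ge c_t^-/r-O(\delta)$, and Lemma 5.1 gives the first inequality in (9). The other two follow from the case $p=0$ and Lemma 5.1. ∎

The next lemma bounds the error of the demand step after smoothing.

**Lemma 6.4.** *Let $g=\bar R_t^*$, with associated functions $K$ and $W$, and let $q\ne0$. Let $u=1+\zeta$ be a function of $D_t$ with $Eu=1$ and $|\zeta|\le B^3$. Put $P=uq$, and suppose that $\bar W=EW(P)>0$. Put*
$$v=W(P)/\bar W,\qquad \mathcal E=E\big[\min\{\zeta^2,|\zeta|\}+(\sqrt v-1)^2\big].$$
*Then*
$$\bar Y_t^*(q)\le E[g(P)+PD_t]+O(\eta)\,\bar W\min\{1,\mathcal E\}+O(\delta).$$

*Proof.* Choose a move $(\zeta,\nu)$ for each outcome. Call an outcome *near* if $|\zeta|\le\eta$, and *far* otherwise. Let $\pi_0$ be the probability of a near outcome. By Lemmas 5.4 and 6.3, $\bar Y_t^*(q)\le\sum_pb_p\iota_t(p)+O(\delta)$. We first show that
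$$\sum_pb_p\iota_t(p)\le E[g(P)+PD_t]+O(Z),\qquad Z=\eta^4\big(\pi_0K(q)\min\{1,E|\nu|\}+E[K(P);\text{far}]\big). \tag{10}$$

*Case 1: $E|\nu|>1$.* Take expectations in $\hat R_t(y-D_t)\ge up(y-D_t)-f(up)$. This gives
$$\iota_t(p)\le(\mathsf D_t\hat R_t)^*(p)\le E[f(up)+upD_t].$$
Sum with weights $b_p$ and apply Lemma 5.4. The error is $O(\eta^4)EK(P)$, and $K(P)\asymp K(q)$ on near outcomes. This proves (10).

*Case 2: $E|\nu|\le1$.* Far outcomes have $|\nu|\ge1/\eta$, so $\pi_0\ge1/2$. Inserting our moves into (6) gives $\Gamma(p)\ge-pE[\zeta D_t]-E\nu[f_p]$. Hence
$$\iota_t(p)\le f(p)+pE[uD_t]+E\nu[f_p].$$
By Lemmas 5.4, 5.2 and 5.6,
$$\sum_pb_p\,\nu[f_p]\le\psi(\zeta)+O(\eta^4)\big(K(q)|\nu|+K(P)\mathbf 1_{\text{far}}\big).$$
Since $\sum_pb_pf(p)=g(q)$ and $E\psi(\zeta)=Eg(P)-g(q)$, (10) follows again.

It remains to bound $Z$. By Lemma 5.2, $Z\lesssim\eta^4EK(P)\lesssim\eta^3\bar W$. We must also show that $Z\lesssim\eta\bar W\mathcal E$.

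For the far term, use $v\le2(\sqrt v-1)^2+2$ to obtain
$$\eta^4E[K(P);\text{far}]\lesssim\eta^3E[W(P);\text{far}]\le\eta\bar W\,E[v\min\{\zeta^2,1\}]\lesssim\eta\bar W\mathcal E.$$
By (4), the other term is bounded once we prove
$$\pi_0K(q)\,E\min\{\zeta^2,\eta|\zeta|\}\lesssim\bar W\mathcal E. \tag{11}$$

Lemma 5.2(3) gives $\pi_0\eta K(q)\lesssim\pi_0W(q)\lesssim\bar W$. This handles the outcomes with $|\zeta|>1$. For the others, put $\zeta'=\zeta\mathbf 1_{|\zeta|\le1}$. By Lemma 5.2(2), their contribution is at most a constant times
$$\pi_0E[(W(P)-W(q))\zeta']=\pi_0\bar WE[(v-1)\zeta']+\pi_0(\bar W-W(q))E\zeta'.$$
We have $|(v-1)\zeta'|\le2(\sqrt v-1)^2+\zeta'^2$. Since $E\zeta=0$, we also have $|E\zeta'|\le E[|\zeta|;|\zeta|>1]\le\mathcal E$. Both terms are thus $O(\bar W\mathcal E)$, which proves (11). ∎

We now define the potential that pays for these errors. Put

$$\kappa=\frac{\alpha}{1-\alpha},\qquad M_-=(1-2\alpha)B^{\alpha},\qquad M_+=B^{6\alpha},\qquad M=B^{7\alpha}.$$

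The choice of constants ensures that

$$\alpha\le\tfrac18,\qquad r\le(1-\kappa)M_-,\qquad M_-\le M_+\le M-\alpha,\qquad M\bar\theta\le1+\epsilon/4.$$

Let $\phi(q,\omega)=B^{3\alpha}|q|^\alpha(\omega_+)^{1-2\alpha}$. Call $(q,\omega)$ *regular* if $|q|\le B$ and $0\le\omega\le\min\{B,B|q|\}$. The function $\phi$ has three properties:

$$\phi(q,\omega)\le\phi(q,\omega-\gamma)+M_+(\gamma+\delta)\qquad\text{if }|q|\le B,\ \gamma\ge0, \tag{12}$$

$$\phi(q,\omega)\ge\phi(q,\omega')+M_-(\omega-\omega')\qquad\text{if }(q,\omega)\text{ is regular},\ 0\le\omega'\le\omega, \tag{13}$$

$$\phi(sq,s\omega)\ge s\,\phi(q,\omega)\qquad\text{if }0\le s\le1. \tag{14}$$

For (12), note that $\phi(q,\delta)\le M_+\delta$ and that $\partial_\omega\phi\le M_+$ when $\omega\ge\delta$. For (13), regularity gives $|q|/\omega^2\ge B^{-2}$. Property (14) follows from homogeneity. In particular, regular pairs satisfy $\omega\le\phi(q,\omega)\le M_+(\omega+\delta)$.

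Let $F$ be one of $\bar R_t,\bar Y_t,\bar c_t,\bar V_t$, so that $0\le F\le6A$ on its domain. Put $g=F^*$. The *height* of the slope $q$ at a point $x$ of the domain is
$$\omega_F(q,x)=qx-g(q)-\min F.$$
It is at most $6A$. It is also at most $B|q|$, because the line has height at most zero at a minimizer. The *potential* is

$$\Phi_F(x)=M\min F+\max_{|q|\le B}\phi\big(q,\omega_F(q,x)\big).$$

For $q\ne0$ define
$$\xi_F(q)=g'(q)-\kappa\frac{W(q)}q=(1-\kappa)g'(q)+\kappa\frac{g(q)-g(0)}q.$$
Let $\xi_F(0)$ be the interval of minimizers of $F$. We say that $q$ is *selected* at $x$ if $x=\xi_F(q)$, or if $q=0$ and $x\in\xi_F(0)$.

**Lemma 6.5.**

1. *$0\le\Phi_F(x)\le MF(x)+O(\delta)$.*
2. *Suppose that $|q|\le B$, $\gamma\ge0$, $\min F\ge\mu-O(\delta)$, and $qx-g(q)\ge\mu+\omega-\gamma-O(\delta)$. Then $\Phi_F(x)\ge M\mu+\phi(q,\omega)-2\gamma-O(\delta)$.*
3. *A slope $q$ selected at $x$ has height $(1-\kappa)W(q)$ and maximizes $\phi(\cdot,\omega_F(\cdot,x))$. Moreover, $F(x)\le\min F+W(q)$.*
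4. *If $x\pm1$ lie in the domain, then some slope is selected at $x$, and every such slope satisfies $|q|\le6A$.*

*Proof.* Parts 1 and 2 follow from (12) and $M_+\le M\le2$. For part 2, note that raising $\min F$ by $s$ adds $Ms$ to the first term of $\Phi_F$ and lowers the height by $s$.

The map $\xi_F$ is nondecreasing, and it is continuous away from 0. It tends to the ends of $\xi_F(0)$ as $q\to0^\pm$, and to the ends of the domain as $q\to\pm\infty$. So some slope is selected at every interior point.

For $q\neq0$ we have $\omega_F(q,x)=W(q)+q(x-g'(q))$, which gives the height of a selected slope. The point $\xi_F(q)$ lies between a minimizer and $g'(q)$, and $F(g'(q))=\min F+W(q)$. This gives the bound on $F(x)$. Both assertions are trivial for $q=0$.

If $x$ is a minimizer, no height is positive, and the selected slope is a maximizer. Otherwise, the slopes of positive height form an interval with endpoint 0, and this interval contains the selected slope. On it,
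$$\frac d{dq}\ln\phi\big(q,\omega_F(q,x)\big)=\frac{(1-\alpha)(x-\xi_F(q))}{\omega_F(q,x)}.$$
Monotonicity of $\xi_F$ completes part 3. Finally, a slope of nonnegative height satisfies $|q|\le F(x+\operatorname{sgn}q)\le6A$. ∎

The next three lemmas show that the potential loses only $O(\delta)$ in each step of the algorithm.

**Lemma 6.6 (holding cost).** *If $x\pm1\in J_{t+1}$, then $\Phi_{\bar R_t}(x)\ge h_t(x)+\Phi_{\bar V_{t+1}}(x)-O(\delta)$.*

*Proof.* Let $P$ be selected for $\bar V_{t+1}$ at $x$, and let $\omega$ be its height. Let $z$ be a subgradient of $h_t$ at $x$. Put
$$q=P+z,\qquad\omega_h=h_t(x)-\min h_t,\qquad\mu=\min\bar V_{t+1}+\min h_t,\qquad\theta=\min\{1,|z/P|\},$$
with $\theta=0$ if $P=0$. The pairs $(P,\omega)$ and $(z,\omega_h)$ are regular. For all $s$,
$$(\bar V_{t+1}+h_t)(x+s)\ge\mu+(\omega+Ps)_++(\omega_h+zs)_+. \tag{15}$$

We claim that
$$qx-\bar R_t^*(q)\ge\mu+\omega+\omega_h-O(\eta)\theta\omega-O(\delta). \tag{16}$$
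If $q=0$, this follows from (9) and (15). Otherwise, put $u=P/q$. Lemma 6.3 gives
$$\hat R_t^*(p)\le\hat V_{t+1}^*(up)+h_t^*(zp/q)+O(\delta).$$
Sum with weights $b_p$ and apply Lemma 5.4. Since $|1-1/u|=|z/P|$, the interpolation error is $O(\eta^2)K(P)\theta=O(\eta)\theta\omega$, where $K$ belongs to $\bar V_{t+1}$. It is zero if $P=0$. This proves (16).

If the two positive parts in (15) sum to at least $\lambda$ for every $s$, then (9), (16) and Lemma 6.5(2) give
$$\Phi_{\bar R_t}(x)\ge M\mu+M\lambda+\phi(q,\omega+\omega_h-\lambda)-O(\eta)\theta\omega-O(\delta).$$
It therefore suffices, for $C_2$ large, to find such a $\lambda$ with
$$M\lambda+\phi(q,\omega+\omega_h-\lambda)\ge\omega_h+\phi(P,\omega)+\alpha\theta\omega/2-O(\delta). \tag{17}$$

*Case 1: $Pz\ge0$.* Take $\lambda=0$. The pair $(q,\omega+\omega_h)$ is regular, and $|q|\ge(1+\theta)|P|$. By (13),
$$\phi(q,\omega+\omega_h)\ge\omega_h+(1+\theta)^\alpha\phi(P,\omega).$$
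Now use $(1+\theta)^\alpha\ge1+\alpha\theta/2$ and $\phi(P,\omega)\ge\omega$.

*Case 2: $Pz<0$ and $|z|\le|P|$.* Here $\theta P+z=0$, so we may take $\lambda=\omega_h+\theta\omega$. By (14),
$$\phi\big((1-\theta)P,(1-\theta)\omega\big)\ge(1-\theta)\phi(P,\omega)\ge\phi(P,\omega)-M_+\theta\omega-O(\delta).$$
Since $M\ge M_++\alpha$, (17) follows.

*Case 3: $Pz<0$ and $|z|>|P|$.* Put $\theta'=|P/z|$, and take $\lambda=\omega+\theta'\omega_h$. The pair $(q,(1-\theta')\omega_h)$ is regular, so its $\phi$-value is at least $(1-\theta')\omega_h$. Also $M\omega\ge\phi(P,\omega)+\alpha\omega-O(\delta)$. This gives (17). ∎

**Lemma 6.7 (demand).** *If $y\in J_t$, then $\Phi_{\bar Y_t}(y)\ge E\Phi_{\bar R_t}(y-D_t)-O(\delta)$.*

*Proof.* For each outcome, let $P$ be selected for $\bar R_t$ at $y-D_t$, and let $\omega=(1-\kappa)W(P)$ be its height. Lemma 6.5 gives $|P|\le6A$. With $\mu=\min\bar R_t$, it also gives
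$$E\Phi_{\bar R_t}(y-D_t)=M\mu+E\phi(P,\omega).$$

Put $q=EP$. We assume $q\ge0$, the other case being symmetric. Define
$$q_1=EP_+,\qquad\omega_1=E[\omega;P>0],\qquad\bar\omega=E\omega,\qquad s=q/q_1,\qquad\lambda=\bar\omega-s\omega_1,$$
with $s=0$ if $q_1=0$. The pair $(q_1,\omega_1)$ is regular.

For every $y'$ we have $\bar R_t(y'-D_t)-\mu\ge(\omega+P(y'-y))_+$. Multiply the linear expression by $1-s$ when $P>0$, and by 1 otherwise, and take expectations. The slopes cancel, so (9) yields
$$\min\bar Y_t\ge\mu+\lambda-O(\delta). \tag{18}$$
If $s\omega_1\le\delta$, then (18) already proves the lemma, since $E\phi(P,\omega)\le M_+(\bar\omega+\delta)$.

Otherwise $q=sq_1\ge s\omega_1/B>B^{-2}$, so Lemma 6.4 applies with $u=P/q$ and $v=\omega/\bar\omega$. It gives
$$qy-\bar Y_t^*(q)\ge\mu+\lambda+s\omega_1-\gamma-O(\delta),\qquad\gamma=O(\eta)\,\bar\omega\min\{1,\mathcal E\}.$$
By (18), Lemma 6.5(2) and (14),
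$$\Phi_{\bar Y_t}(y)\ge M(\mu+\lambda)+s\,\phi(q_1,\omega_1)-2\gamma-O(\delta).$$
By (12),
$$(1-s)\phi(q_1,\omega_1)+E[\phi(P,\omega);P\le0]\le M_+\lambda+O(\delta).$$

Put $u'=P_+/q_1$ and $v'=\omega\mathbf 1_{P>0}/\omega_1$. Both have mean one. The weighted inequality of arithmetic and geometric means gives
$$u'^{\,\alpha}v'^{\,1-2\alpha}\le2\alpha\sqrt{u'v'}+2\alpha\sqrt{v'}+(1-4\alpha)v'.$$
The expectation of the right side is $1-\alpha H$, where
$$H=E\big[(\sqrt{u'}-\sqrt{v'})^2+(\sqrt{v'}-1)^2\big].$$
Hence $E[\phi(P,\omega);P>0]\le\phi(q_1,\omega_1)-\alpha\omega_1H$. Combining these inequalities, we obtain
$$\Phi_{\bar Y_t}(y)-E\Phi_{\bar R_t}(y-D_t)\ge\alpha(\lambda+\omega_1H)-2\gamma-O(\delta).$$
For $C_2$ large, it thus suffices to prove
$$\bar\omega\min\{1,\mathcal E\}\lesssim\lambda+\omega_1H. \tag{19}$$

Put $\theta=\lambda/\bar\omega$. If $\theta\ge1/2$, then (19) is immediate. Otherwise both $s$ and $\omega_1/\bar\omega$ are at least $1-\theta$, because their product is $1-\theta$. Therefore
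$$E|u-u'|=\frac{2(1-s)}s\le4\theta,\qquad E|v-v'|=2\Big(1-\frac{\omega_1}{\bar\omega}\Big)\le2\theta.$$
The function $u\mapsto\min\{(u-1)^2,|u-1|\}$ is 2-Lipschitz, and it is at most $6(\sqrt u-1)^2$ for $u\ge0$. Also $(\sqrt v-1)^2\le2(\sqrt{v'}-1)^2+2|v-v'|$. It follows that $\mathcal E\lesssim H+\theta$. Since $\bar\omega\le2\omega_1$, this proves (19). ∎

We can now describe the policy. Suppose the inventory $x$ satisfies $x\pm1\in J_t$, and let $q$ be selected for $\bar V_t$ at $x$. Since $\bar V_t^*=\bar Y_t^*+\bar c_t^*$, both $\xi$ and $W$ are additive. Hence $x=y+x'$, where $q$ is selected for $\bar Y_t$ at $y$ and for $\bar c_t$ at $x'$. If $q=0$, take the smallest such $y$. The policy orders $y-x=-x'\ge0$.

Because $y\in J_t$, the next inventory is at distance at least 1 from the ends of $J_{t+1}$. The policy is therefore defined in every period.

**Lemma 6.8 (ordering).** *For this $y$, we have $\Phi_{\bar V_t}(x)\ge c_t(y-x)+\Phi_{\bar Y_t}(y)-O(\delta)$.*

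*Proof.* Let $\omega_Y$ and $\omega_c$ be the heights of $q$ at $y$ and $x'$. Their sum is its height at $x$, and the minima of the functions add as well. By (13) and Lemma 6.5(3),
$$\Phi_{\bar V_t}(x)\ge\Phi_{\bar Y_t}(y)+M\min\bar c_t+M_-\omega_c\ge\Phi_{\bar Y_t}(y)+r\,\bar c_t(x').$$
The last step uses $\bar c_t(x')\le\min\bar c_t+\omega_c/(1-\kappa)$. Now apply (9). ∎

**Theorem 6.9.** *Under Assumptions 3.1–3.3, for all $\epsilon,\rho\in(0,1]$, Algorithm 1 deterministically computes a number $\hat z$ with*
$$z^*\le\hat z\le(1+\epsilon)z^*+\rho$$
*in time $N\epsilon^{-2}L^{O(1)}$, where $L=\log(2TUAQ^*/(\epsilon\rho))$. The computed functions define a policy with integer orders and expected cost at most $\hat z$. This policy draws one random number at the start and uses time $\epsilon^{-2}L^{O(1)}$ per period.*

*Proof. Accuracy.* Apply Lemmas 6.8, 6.7 and 6.6 in each period along the trajectory of the policy, and take expectations. The expected cost is at most
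$$\Phi_{\bar V_1}(0)+O(T\delta)\le M\bar\theta\,\hat V_1(0)+O(T\delta).$$
By Proposition 6.1, this also bounds $z^*$. In the other direction, Lemma 6.2 gives $\hat V_1(0)\le\bar\theta z^*+2T\delta$. We have $\bar\theta\le M\bar\theta\le1+\epsilon/4$. For $C_0$ large, every term $O(T\delta)$ is at most $\rho/4$. The two bounds on $\hat z$ follow.

*Running time.* Each call of $\operatorname{Env}$ retains $O(\eta^{-2}\log B)=O(L^3/\epsilon^2)$ slopes. We show that each intercept in period $t$ can be computed in time $n_tL^{O(1)}$.

Consider a convex function on an interval, with length and Lipschitz constant $2^{O(L)}$. Ternary search finds its minimum to $O(L)$ bits with $O(L)$ evaluations. Evaluations to $O(L)$ bits suffice: by convexity, a wrong comparison raises the minimum over the remaining interval by at most twice the evaluation error. Thus any constant number of nested searches takes time $L^{O(1)}$.

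After each call of $\operatorname{Env}$, we compute the upper envelope of its lines, using slopes rounded to $O(L)$ bits. This takes time $\epsilon^{-2}L^{O(1)}$. The function can then be evaluated to the required accuracy by binary search. The rounding affects only these evaluations; the function itself is defined by the exact slopes and the stored intercepts. Conjugates and infimal convolutions require one ternary search each, and $\mathsf D_t$ requires $n_t$ evaluations.

It remains to compute (6). Its objective is jointly convex in $(w,\tau)$, so two nested searches suffice. Each evaluation involves $n_t$ suprema over moves. The value of a move is at most $2B|p\zeta|$, and the null move has value 0. We may therefore ignore moves with $|\zeta|<2^{-O(L)}$, which leaves $O(L)$ values of $\beta$. For fixed $\beta$ and fixed sign, the admissible $\zeta$ form an interval, on which the value of a short move is concave. The same holds for long moves of fixed sign. So each supremum takes $O(L)$ ternary searches. Summing over slopes and periods gives the stated time.

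*Executing the policy.* Let $\hat F$ be $\hat Y_t$ or $\hat c_t$, and let $m_p$ be the length of its piece of slope $p$. For $q>0$,
$$\xi_{\bar F}(q)=(\hat F^*)'(0+)+\sum_{p>0}m_p\,E\big[1-\kappa p\Theta/q;\ \Theta\le q/p\big],$$
and there is a symmetric formula for $q<0$. Each expectation is an integral of an elementary function that is analytic in a strip of fixed width and decays exponentially. Taylor expansion on $O(L)$ short intervals gives $O(L)$ bits of it in time $L^{O(1)}$.

The map $\xi_{\bar F}$ is $O(B/\eta)$-Lipschitz in $\ln|q|$. It is within $B^{-4}$ of $\xi_{\bar F}(0)$ when $|q|\le B^{-6}$. Bisection therefore finds a slope selected at a point within $O(B^{-4})$ of $x$, in time $\epsilon^{-2}L^{O(1)}$.

Both $y$ and $x'=x-y$ are nondecreasing in $x$, so $y$ is 1-Lipschitz in $x$. We thus obtain $y$ within $B^{-3}$, and we clip it to $[x,a_t]$. The resulting trajectory stays within $TB^{-3}$ of the exact one. Its cost differs by $O(T^2AB^{-3})=O(\delta)$. Finally, apply Proposition 6.1. ∎

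**Corollary 6.10.** *Under Assumptions 3.1–3.3 there is an FPTAS with running time $N\epsilon^{-2}L_0^{O(1)}$, where*
$$L_0=\log(2TUAQ^*/\epsilon)+\log\max\{1,1/z^*\}.$$
*The second term can be omitted if $z^*=0$. It can also be omitted if, for some $t$, the demand $D_t$ is not constant and $h_t$ vanishes at no more than one integer.*

*Proof.* The zero sets of the functions in (5) are intervals. They are obtained from the zero sets of $c_t$ and $h_t$ by translations, intersections and sums. We can therefore decide whether $z^*=0$ within the stated time. If so, keeping the inventory in these intervals is optimal.

Otherwise, apply Theorem 6.9 with accuracy $\epsilon/4$ and $\rho=2^{-1},2^{-2},2^{-4},\dots$, until $\rho\le\epsilon\hat z/4$. Then
$$\hat z\le\frac{1+\epsilon/4}{1-\epsilon/4}\,z^*\le(1+\epsilon)z^*.$$
The process stops at the latest when $\rho\le\epsilon z^*/4$, so $L=O(L_0)$ throughout. Since a positive $z^*$ is at least $1/\prod_tQ_t$, the quantity $L_0$ is polynomial in the input size and $\log(1/\epsilon)$.

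Under the last condition, period $t$ incurs a holding cost of at least 1 with probability at least $1/Q_t$. Hence $z^*\ge1/Q^*$. ∎

## 7 Extensions

### 7.1 Very small $\epsilon$

Up to powers of $L$, Theorem 6.9 improves on $NT/\epsilon$ when $T>1/\epsilon$. For smaller $\epsilon$, one can use the classical quadratic convergence of chord approximations [BHR91]. We claim no novelty for this idea and include the argument for completeness.

**Proposition 7.1.** *Under Assumptions 3.1–3.3, a number $\hat z$ with $z^*\le\hat z\le(1+\epsilon)z^*+\rho$ can also be computed in time $N\sqrt{T/\epsilon}\,L^{O(1)}$.*

*Proof.* Put $\theta=\epsilon/(2T)$, and run (5) with compression after each period. Let $F$ be the function on $J_t$ obtained from the previous compressed function. It has integer breakpoints, takes values in $[0,B]$, and can be evaluated in time $n_tL^{O(1)}$.

Bisect $J_t$ repeatedly at integer points. Split an interval if the maximum excess of its chord over $(1+\theta)F$, estimated within $\delta$ by ternary search, is more than $2\delta$. Round the values at the resulting nodes up by at most $\delta$, and take their lower convex hull. The result lies between $F$ and $(1+\theta)F+4\delta$. This gives the required accuracy after $T$ periods.

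At a fixed depth, all interval lengths lie in some range $[\ell,2\ell]$. Consider the split intervals on which $F$ is nondecreasing. Across such an interval with left end $x$, the value increases by at least $\ell F'(x+)$. The slope increases by at least $(\theta F(x)+\delta)/(2\ell)$. Therefore
$$\sqrt\theta\,\big(F(x)+\delta/\theta\big)+\ell F'(x+)$$
grows by a factor of at least $1+\sqrt\theta/2$ from one such interval to the next. This quantity lies between $\delta$ and $B^{O(1)}$, so there are $O(L/\sqrt\theta)$ such intervals. The nonincreasing side is symmetric, and at most one interval is on neither side. There are $O(L)$ depths. ∎

Choosing the faster of the two algorithms gives time $N\min\{\epsilon^{-2},\sqrt{T/\epsilon}\}L^{O(1)}$.

### 7.2 Capacities, disposal and discounting

The proof of Theorem 6.9 does not need the costs to be integer valued; it suffices that they can be evaluated to $O(L)$ bits. It also applies when $c_t$ is any nonnegative convex function on an interval of integers containing 0. The theorem therefore covers order capacities, discounting, and disposal at a convex cost. For disposal, Assumption 3.3 is replaced by the assumption that some optimal policy keeps the inventory in $[-U,U]$. Orders then range over $[-2a_t,2a_t]$, and $A$ must bound their costs.

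## 8 Conclusions and Future Research

For convex costs and explicitly listed independent demands, the work per period need not grow with the horizon, apart from powers of $L$. The resulting linear dependence on $N$ is optimal.

Three questions remain open. Can the factor $\epsilon^{-2}$ be reduced while keeping the dependence on $N$ linear? Can the dependence on $\log(1/z^*)$ be removed, so that exponentially small optima are also handled in nearly linear time? Can the random number used by the policy be eliminated within the same time bound?
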